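# Optimal Regret for Any Prior over Representations in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees of constant regret with several linear representations require every candidate to be realizable, or every misspecified candidate to be easy to detect. In this paper, we instead allow an arbitrary prior on the reward, such as any mixture of linear or nonlinear representations. We first show that one inverse-gap-weighting rule, with no tuning parameter, has regret within a factor $3K/\rho_{\min}$ of the Bayes-optimal policy for *every prior and every horizon*. Here $K$ is the number of actions and $\rho_{\min}$ is the smallest context probability. It follows that every bandit algorithm is matched on every instance, up to the same factor, by this rule with a suitable prior. We then determine the optimal Bayes regret, up to constants, for every prior on a compact class with a minimum gap, on any context space. It is the expected logarithm of the posterior "doubt" accumulated along the optimal policy, and the same rule attains it. Finally, we give a necessary and sufficient condition for constant regret at almost every instance. It shows that a "good" representation can be exploited among misspecified ones, even when this is impossible for algorithms that must learn every instance.

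## 1 Introduction

In a stochastic contextual bandit, a learner repeatedly observes a random context, chooses an action, and receives a noisy reward. Its regret depends on the representation used to model the reward. Hao et al. (2020) and Papini et al. (2021) showed that a realizable linear representation allows *constant* regret when the features of the optimal actions span the feature space, a property called HLS. Papini et al. also introduced LEADER, which inherits the guarantee of the best of $M$ realizable representations and can sometimes improve on all of them by combining them.

A learner rarely knows that all its candidates are realizable, and removing this assumption has proved difficult. The available extensions require each misspecified candidate to be detectable under every policy (Papini et al., 2021, App. F; Tirinzoni et al., 2022). Tirinzoni et al. (2023) showed that some restriction is needed: an algorithm that learns *every* reward in the union of the candidates does no better than with the worst realizable one. However, their bound may be driven by exceptional rewards, which agree exactly with a simple model on all its optimal actions and depart from it elsewhere. It does not determine what is possible on average or for typical rewards. Nor does it say which algorithm should be used to select, combine and discard representations.

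In this paper, we describe the learner's knowledge by an arbitrary prior and make the following contributions. **1)** We introduce HARBOR and prove that, with finitely many contexts, it is Bayes-optimal up to a factor that does not depend on the prior or on the horizon. **2)** We deduce that every algorithm is matched instance by instance, up to this factor, by HARBOR with some prior. **3)** For general context spaces with a minimum gap, we give matching finite-time bounds on the optimal Bayes regret, and so identify the priors that allow constant regret. **4)** We characterize constant regret at almost every instance. For sets of linear representations, we show that the optimal Bayes regret has order $\ln n$, $\ln\ln n$ or $1$, according to a difference of ranks.

**Related work.** The optimal regret of algorithms that must learn every instance is described by Graves and Lai (1997), and bounded regret in structured problems is studied by Lattimore and Munos (2014). Much less is known about the optimal *Bayes* regret. Lai (1987) found its asymptotics for multi-armed bandits with smooth priors. Atsidakou et al. (2023) proved finite-time logarithmic upper bounds and noted the lack of finite-time lower bounds. Hong et al. (2022) proved $\sqrt n$ bounds for Thompson sampling with a mixture prior, leaving lower bounds for structured priors open. Afshar et al. (2026) study Bayesian selection among base algorithms.

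The closest precedent we know for our first theorem is by Guha and Munagala (2014). They show that, for two arms with independent priors, Thompson sampling makes at most twice the optimal expected number of suboptimal pulls. Our theorem concerns the regret itself and allows arbitrary dependence between actions and contexts.

Several of our tools are borrowed. Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). Choosing options with probability inverse to their cost is the Harmonic rule of Raghavan and Snir (1994). Rejection sampling is a standard way to evaluate bandit algorithms offline (Li et al., 2011; Dudík et al., 2012), and we use it as a proof device. Giving up a null set of parameters in sequential testing goes back to Cover (1973). Thinning a prior near smaller models is the idea behind non-local priors (Johnson and Rossell, 2010), and the dimension penalty in Section 5 is that of Schwarz (1978).

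## 2 Preliminaries

We consider a standard Borel context space $\mathcal X$, a known context distribution $\rho$, and $K\ge2$ actions. In round $t$, the learner observes an independent context $x_t\sim\rho$, plays $a_t$, and receives $y_t=\mu(x_t,a_t)+\eta_t$, where $\mu:\mathcal X\times[K]\to[-1,1]$. The noise is standard Gaussian unless stated otherwise. An algorithm $\mathfrak A$ maps each history to a randomized policy $q(a|x)$. When $\mathcal X$ is finite, we assume $\rho_{\min}=\min_x\rho(x)>0$.

The gap of an action and the loss of a policy are
$$\Delta_\mu(x,a)=\max_b\mu(x,b)-\mu(x,a),\qquad \ell(\mu,q)=\mathbb E_{x\sim\rho}\sum_a q(a|x)\Delta_\mu(x,a).$$
We write $r_t=\Delta_\mu(x_t,a_t)$ and $R_n^{\mathfrak A}(\mu)=\mathbb E[\sum_{t\le n}r_t\mid\mu]$. Let $\Delta(\mu)$ be the infimum over $x$ of the difference between the two largest entries of $\mu(x,\cdot)$. If $\Delta(\mu)>0$, there is a unique optimal policy $\pi_\mu$.

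For a deterministic policy $\pi$, the *on-policy reward* $\mu^\pi\in L^2(\rho)$ is the function $x\mapsto\mu(x,\pi(x))$. A reward $\nu$ is a *confusing alternative* for $\mu$ if $\nu^{\pi_\mu}=\mu^{\pi_\mu}$ and $\ell(\nu,\pi_\mu)>0$.

A linear representation is a bounded map $\phi_j:\mathcal X\times[K]\to\mathbb R^{d_j}$. It defines
$$\mathcal V_j=\{\langle\phi_j,\theta\rangle:\theta\in\mathbb R^{d_j}\},\qquad U_j^\pi=\{\nu^\pi:\nu\in\mathcal V_j\},\qquad d_j^\pi=\dim U_j^\pi .$$
Thus $d_j^\pi$ is the rank of $\mathbb E_x[\phi_j(x,\pi(x))\phi_j(x,\pi(x))^{\mathsf T}]$. The representation is realizable if $\mu\in\mathcal V_j$, and it is HLS if moreover $d_j^{\pi_\mu}=d_j$. We recall the following negative result for comparison only.

**Proposition 1** (Tirinzoni et al., 2023). *Let $\mathcal X$ be finite and let the candidates include the tabular representation, which has one coordinate per context-action pair. Suppose an algorithm has regret $o(n^\beta)$ for all $\beta>0$ and all rewards in $\bigcup_j\mathcal V_j$. Then, whatever the other candidates are, every $\mu$ with a unique optimal policy satisfies*
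$$\liminf_{n}\frac{R_n(\mu)}{\ln n}\ge\sum_{x}\sum_{a\ne\pi_\mu(x)}\frac{2}{\Delta_\mu(x,a)}.$$

Given a prior $\Pi$ on rewards, the Bayes regret is $\mathrm{BR}_n(\mathfrak A)=\int R_n^{\mathfrak A}\,d\Pi$. Its infimum over all algorithms, including those that know $n$, is $\mathrm{BR}_n^\star$. The setting of LEADER corresponds to priors on $\bigcap_j\mathcal V_j$. Representation learning corresponds to mixtures $\sum_jw_j\Pi_j$ with $\Pi_j$ supported on $\mathcal V_j$. Sections 3 and 4 use no linear structure.

## 3 One Algorithm for All Priors

### 3.1 The HARBOR Algorithm

Let $\Pi_t$ be the posterior before round $t$, and let $g_t(x,a)=\int\Delta_\nu(x,a)\,\Pi_t(d\nu)$ be the posterior expected gap. Even the best-looking action usually has $g_t(x,a)>0$, because it may turn out to be suboptimal. HARBOR (*HARmonic Bayesian explORation*) explores in proportion to this residual regret.

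> **Algorithm 1: HARBOR.** Input: a prior $\Pi$. For $t=1,2,\dots$:
>
> 1. Set $g_t^\star(x)=\min_a g_t(x,a)$, $\;L_t=\mathbb E_{x\sim\rho}\,g_t^\star(x)$, and $\delta_t(x)=L_t+g_t^\star(x)$.
> 2. Observe $x_t$ and draw $a_t\sim p_t(\cdot|x_t)$, where
> $$p_t(a|x)=\Big(\lambda_t(x)+K\,\frac{g_t(x,a)-g_t^\star(x)}{\delta_t(x)}\Big)^{-1}$$
> and $\lambda_t(x)\in[1,K]$ makes the probabilities sum to one. If $\delta_t(x_t)=0$, play a minimizer of $g_t(x_t,\cdot)$.
> 3. Observe $y_t$ and update the posterior.

The difference $g_t-g_t^\star$ is the gap of the posterior mean reward. So HARBOR is inverse gap weighting with a learning rate set by the posterior.

**Regret bound.** We need two notions for infinite context spaces. An algorithm is *$B$-spread* if every policy $q$ it uses satisfies $q(a|x)\Delta_\nu(x,a)\le B\,\ell(\nu,q)$ for all $\nu$ in the support of $\Pi$, all $a$, and $\rho$-almost all $x$. We write $\overline R_n^{\mathfrak A}(\mu)$ for the worst-case expected regret of $\mathfrak A$ when an adaptive adversary who knows $\mu$ chooses the contexts.

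**Theorem 1.** *The following hold for every prior $\Pi$ and every $n\ge1$. The noise may have any centered distribution, which may depend on $\mu$, the context and the action.*

*(i) If $\mathcal X$ is finite, then*
$$\mathrm{BR}_n(\mathrm{HARBOR})\le\frac{3K}{\rho_{\min}}\,\mathrm{BR}_n^\star .$$

*(ii) For any $\mathcal X$ and any $B$-spread algorithm $\mathfrak A$, $\;\mathrm{BR}_n(\mathrm{HARBOR})\le3K(1+B)\,\mathrm{BR}_n(\mathfrak A)$.*

*(iii) For any $\mathcal X$ and any algorithm $\mathfrak A$, $\;\mathrm{BR}_n(\mathrm{HARBOR})\le3K\int\overline R_n^{\mathfrak A}\,d\Pi$.*

There is no additive term and no gap assumption. The factors do not depend on the number or the dimension of the representations. In particular, with finite contexts, HARBOR has constant Bayes regret whenever any method of selecting or combining representations does.

**Proof sketch (full proof in App. A.1).** Consider a single context and the simpler rule $p_t(a)\propto1/g_t(a)$. Every action then accounts for exactly a fraction $1/K$ of the expected regret of the round. Imagine a competitor running in the background. When our action is the one it wants next, we pass it the reward. Otherwise it waits. The rounds passed on form the beginning of a valid run of the competitor, so they cost at most its regret. They also carry a fraction $1/K$ of our regret, whichever actions it asks for. Our regret is therefore at most $K$ times its regret. With contexts, we also thin the rounds so that the competitor sees the correct context distribution.

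**Comparison with existing bounds.** General model-selection methods compete with a given list of base algorithms and pay a polynomial factor in its length (e.g., Agarwal et al., 2017). Theorem 1 competes with all algorithms without running any of them.

Part (iii) also transfers explicit bounds with no dependence on $\mathcal X$. For example, the logarithmic bound of LEADER does not use the context distribution. So if $M$ representations are realizable and the minimum gap is $\Delta$, HARBOR has Bayes regret $O\big(K\min_i(d_i\ln n+\ln M)^2/\Delta\big)$, treating norm bounds as constants.

### 3.2 Removing the Bayesian Assumption

Since Theorem 1 holds for all priors, it implies a statement about individual instances.

**Corollary 1.** *Let $\mathcal X$ be finite. For every algorithm $\mathfrak A$, horizon $n$ and $\varepsilon>0$, there is a finitely supported prior with which HARBOR satisfies*
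$$R_n^{\mathrm{HARBOR}}(\mu)\le\frac{3K}{\rho_{\min}}\,R_n^{\mathfrak A}(\mu)+\varepsilon\qquad\text{for all }\mu\in[-1,1]^{\mathcal X\times[K]}.$$

Up to this factor, designing an algorithm is the same as choosing a prior. Classical complete-class theorems say this of Bayes-optimal policies, which plan over all future histories. Corollary 1 says it of a rule that does no planning.

### 3.3 Further Analysis of the Competitive Factor

Call a rule *gap-based* if it accesses the prior and the noise model only through the functions $g_1,g_2,\dots$. It may also use its observations and the horizon. HARBOR is gap-based, and its factor has the best possible order in this class.

**Proposition 2.** *Consider $N$ equally likely contexts and $K\ge3$ actions. For every gap-based rule, there are a prior, a noise model and a horizon for which its Bayes regret is at least $N(K-2)/32$, while $\mathrm{BR}_n^\star\le1$.*

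## 4 *Good* Priors for Constant Regret

We now compute the optimal regret. From here on we make the following assumption.

**Assumption 1.** *The prior is concentrated on a class $\mathcal F$ that is compact in the supremum norm, and whose distinct elements differ on a set of contexts of positive probability. Moreover, $\Delta(\mu)>0$ for $\Pi$-almost every $\mu$.*

With finite contexts, this only requires optimal actions to be almost surely unique. The condition on $\mathcal F$ holds for any finite set of linear representations with bounded parameters, after removing a null set of contexts.

Let $\mathcal F_\Delta=\{\mu\in\mathcal F:\Delta(\mu)\ge\Delta\}$, which is compact. If $\|\nu-\mu\|_\infty<\Delta(\mu)/2$, then $\pi_\nu=\pi_\mu$. Hence the set $\mathcal P_\Delta$ of optimal policies of $\mathcal F_\Delta$ is finite for each $\Delta>0$.

### 4.1 The Optimal Regret

For a fixed policy $\pi$, let $\Pi_t^\pi$ be the posterior after playing $\pi$ for $t-1$ rounds.

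**Definition 1** (Doubt). *Draw $\mu\sim\Pi$ and play $\pi=\pi_\mu$ in every round. The doubt after $n$ rounds is*
$$D_n=\sum_{t=1}^n\int\ell(\nu,\pi)\,\Pi_t^{\pi}(d\nu).$$

This is the regret that an observer would attribute to the optimal policy, if the observer saw its rewards but was not told that it is optimal. It involves no exploration and no algorithm.

**Theorem 2.** *Suppose $\mathcal F=\mathcal F_\Delta$ for some $\Delta>0$. There is a constant $C$, depending only on $(\mathcal F,\rho,\Delta)$, such that for every prior on $\mathcal F$ and every $n\ge1$,*
$$\frac{\Delta}{20}\Big(\mathbb E\ln(1+D_n)-4-\ln|\mathcal P_\Delta|\Big)\;\le\;\mathrm{BR}_n^\star\;\le\;\mathrm{BR}_n(\mathrm{HARBOR})\;\le\;C\big(1+\mathbb E\ln(1+D_n)\big).$$
*In particular, constant Bayes regret is achievable if and only if $\mathbb E\ln(1+D_\infty)<\infty$.*

**Proof sketch (full proof in App. B).** A learner that has made $s$ suboptimal plays has a posterior within a factor $e^{O(s)}$ of the observer's. Its Bayes regret is therefore at least of order $s+e^{-O(s)}D_n$. Conversely, $s$ uniformly random plays reduce the posterior loss of the optimal policy by a factor $e^{\Omega(s)}$. In both directions, the best choice of $s$ has order $\ln(1+D_n)$.

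If no element of $\mathcal F=\mathcal F_\Delta$ has a confusing alternative in $\mathcal F$, then $\mathbb E D_\infty<\infty$ for every prior (Lemma 3). This covers classes whose rewards all satisfy the HLS or mixed-HLS condition of Papini et al. for a common set of realizable representations. Theorem 2 shows that confusing alternatives may also exist at no cost, provided that little prior mass lies near them.

### 4.2 Constant Regret at Almost Every Instance

We next drop the uniform gap and ask for guarantees at individual instances, outside a null set. For each policy $\pi$ in the countable set $\bigcup_{\Delta>0}\mathcal P_\Delta$, let $f_\pi(u)=\mathbb E[\ell(\mu,\pi)\mid\mu^\pi=u]$.

**Definition 2** (Almost-sure HLS). *The set of good instances is $\mathcal G=\{\mu:f_{\pi_\mu}(\mu^{\pi_\mu})=0\}$.*

An instance is good if the exact rewards of its optimal policy imply, with probability one, that this policy is optimal. Up to null sets, $\{f_\pi=0\}$ is the largest set $E$ such that
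$$\Pi\big(\nu^\pi\in E,\ \ell(\nu,\pi)>0\big)=0.\tag{1}$$
So $\mathcal G$ depends on the prior only through its null sets.

**Theorem 3.** *(i) There is an algorithm with $\sup_nR_n(\mu)<\infty$ for almost every $\mu\in\mathcal G$, and with $R_n(\mu)=O(\ln n)$ for almost every $\mu$.*

*(ii) Let $\beta\in[0,1)$. If an algorithm has $R_n(\mu)=O(n^\beta)$ for almost every $\mu$, then for almost every $\mu\notin\mathcal G$,*
$$\liminf_n\frac{R_n(\mu)}{\ln n}\ge\frac{(1-\beta)\Delta(\mu)}{8}.$$

This extends the equivalence between HLS and sub-logarithmic regret from one linear representation to any prior satisfying Assumption 1. The proof is in App. C.

## 5 Representation Selection

We now let $\Pi=\sum_{j\le M}w_j\Pi_j$, where $w_j>0$ and $\Pi_j$ is the law of $\langle\phi_j,\theta\rangle$ when $\theta$ has a density on a bounded set. Only the representation that is drawn needs to be realizable.

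### 5.1 Good Representations among Misspecified Ones

**Corollary 2.** *Under Assumption 1, there is an algorithm with $O(\ln n)$ regret at almost every instance and the following property. For every $i$, it has constant regret at $\Pi_i$-almost every $\mu$ such that $\phi_i$ is HLS and $U_j^{\pi_\mu}\ne U_i^{\pi_\mu}$ for all $j\neq i$.*

The other candidates may be misspecified in ways that the optimal policy cannot reveal. For instance, take a representation of dimension $d<|\mathcal X|$ together with the tabular one. By Proposition 1, an algorithm that learns every instance gains nothing from the first representation. By Corollary 2, one can have constant regret at almost all of its HLS instances, and logarithmic regret at almost all tabular instances.

### 5.2 The Three Regimes of the Bayes Regret

Let $\mathcal X$ be finite and $\Delta>0$. Let $\Pi_j$ be induced by the uniform distribution on
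$$\Theta_j=\{\theta:\|\theta\|_2\le S_j,\ \Delta(\langle\phi_j,\theta\rangle)\ge\Delta\},$$
and let $\mathcal F^j$ be the corresponding set of rewards. We assume that each $\Theta_j$ has positive volume and that $\mu^{\pi_\mu}\ne0$ almost surely.

Call $(i,j,\pi)$ a *confusing triple* if, with positive $\Pi_i$-probability, $\pi_\mu=\pi$ and $\mu$ has a confusing alternative in $\mathcal F^j$. This forces $U_i^\pi\subseteq U_j^\pi$, because a proper subspace of $U_i^\pi$ has probability zero. Define
$$c=\min\{d_j^\pi-d_i^\pi:(i,j,\pi)\text{ is a confusing triple}\},\qquad\min\emptyset=\infty .$$

**Theorem 4.** *Both $\mathrm{BR}_n^\star$ and $\mathrm{BR}_n(\mathrm{HARBOR})$ are $\Theta(\ln n)$ if $c\le1$, $\Theta(\ln\ln n)$ if $c=2$, and $O(1)$ if $c\ge3$. Constant regret at almost every instance is achievable if and only if $c\ge1$.*

The larger representation needs $c$ coincidences to imitate the smaller one. Its posterior weight therefore decays like $t^{-c/2}$ without any exploration, and Theorem 2 gives a regret of order $\ln\sum_{t\le n}t^{-c/2}$. The proof is in App. D.

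**Example.** Take $N$ contexts and two actions. The first representation has one parameter and gives rewards $(2\theta,\theta)$ in every context. The second has $N$ parameters and gives rewards $(2\theta_x,3\theta_x)$ in context $x$. Let $S_2=1/3$ and $\Delta<S_1=1/(4\sqrt N)$. Each representation is HLS at all of its instances. For $\theta>0$, the choice $\theta_x\equiv\theta$ is a confusing alternative, and $c=N-1$.

| Requirement | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| Learn every instance (Graves and Lai, 1997) | $\ln n$ | $\ln n$ | $\ln n$ | $\ln n$ |
| Minimize Bayes regret | $\ln n$ | $\ln n$ | $\ln\ln n$ | constant |
| Learn almost every instance | $\ln n$ | constant | constant | constant |

*Table 1: Order of the optimal regret in the example.*

### 5.3 Discussion

HARBOR requires posterior expectations and knowledge of $\rho$. It avoids planning, but posterior inference may itself be expensive. With infinitely many contexts and no minimum gap, we prove competitiveness only in the senses of Theorem 1(ii) and (iii). Proposition 2 shows that no gap-based rule can compete with all algorithms with a factor independent of the number of contexts. The constant in Theorem 2 depends on covering numbers and separation properties of $\mathcal F$, and we do not claim that it is polynomial in the dimension. The constants in Theorem 3 are not uniform over instances.

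## 6 Conclusion

We showed that, with finite contexts, a single rule is Bayes-optimal up to a fixed factor for every prior, and that every algorithm reduces to this rule with a suitable prior. We identified the doubt along the optimal policy as the quantity that governs regret under a minimum gap, and we characterized constant regret both on average and almost everywhere. Two questions remain open: whether access to the features allows $1/\rho_{\min}$ to be replaced by their dimension, and how the guarantee degrades with approximate posteriors.

# Appendix

## A Analysis of HARBOR

### A.1 Proof of Theorem 1

**Step 1: the action distribution.** We omit $t$ and $x$, and write $\hat g(a)=g(a)-g^\star$. The normalizer exists and is unique, since the sum of the probabilities is strictly decreasing in $\lambda$, at least $1$ at $\lambda=1$, and at most $1$ at $\lambda=K$.

Each action satisfies $p(a)\hat g(a)\le\delta/K$. Hence $\sum_ap(a)g(a)\le g^\star+\delta=2g^\star+L$. Averaging over the context gives
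$$\mathrm{BR}_n(\mathrm{HARBOR})\le3\sum_{t\le n}\mathbb E L_t.\tag{2}$$
If $\delta>0$, then $\lambda\le K$ and $\delta\ge g^\star$ give
$$p(a)\ge\frac{\delta}{K(\delta+\hat g(a))},\qquad p(a)g(a)\ge\frac{\delta\,(g^\star+\hat g(a))}{K(\delta+\hat g(a))}\ge\frac{g^\star}{K}.\tag{3}$$

**Step 2: embedding a run of $\mathfrak A$.** We mark some rounds of HARBOR as accepted. A copy of $\mathfrak A$ receives the triples $(x_t,a_t,y_t)$ of the accepted rounds only. Let $q_t$ be its policy at the start of round $t$. Suppose that $\alpha_t(x)\ge0$ is determined by the past and satisfies
$$\alpha_t(x)\,q_t(a|x)\le p_t(a|x)\quad\text{for all $a$ and $\rho$-almost all }x.\tag{4}$$
Using a fresh coin, accept round $t$ with probability $\alpha_t(x_t)q_t(a_t|x_t)/p_t(a_t|x_t)$. The coins carry no information about $\mu$, so including them in the past does not change the posterior. After round $n$, continue by playing $q_t$ and accepting every round.

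Given $\mu$ and the past, the probability that round $t$ is accepted with $x_t\in dx$ and $a_t=a$ is
$$\rho(dx)\,\alpha_t(x)\,q_t(a|x),\tag{5}$$
where $\alpha_t=1$ for $t>n$. Acceptance does not depend on $y_t$, and $q_t$ does not change between acceptances. Sum (5) over the possible times of the next acceptance. Given $\mu$, the earlier accepted triples and the next accepted context, the next accepted action is then drawn from the policy of $\mathfrak A$, and its reward has the correct law.

The accepted triples therefore form a run of $\mathfrak A$ against a randomized adaptive choice of contexts. If $\alpha_t$ does not depend on $x$, then (5) shows that these contexts are i.i.d. from $\rho$.

At most $n$ rounds are accepted by time $n$, and gaps are nonnegative. Hence
$$\mathbb E\sum_{t\le n}\mathbb E_{x\sim\rho}\Big[\alpha_t(x)\sum_aq_t(a|x)g_t(x,a)\Big]=\mathbb E\sum_{t\le n}r_t\mathbf 1\{t\text{ is accepted}\}\le\int\overline R_n^{\mathfrak A}\,d\Pi.\tag{6}$$
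When $\alpha_t$ does not depend on $x$, the right side can be replaced by $\mathrm{BR}_n(\mathfrak A)$.

**Step 3: choosing $\alpha_t$.** For (iii), let
$$\alpha_t(x)=\frac{g_t^\star(x)}{K\sum_bq_t(b|x)g_t(x,b)},$$
with $\alpha_t(x)=0$ if $g_t^\star(x)=0$. When $g^\star>0$, (3) gives $\alpha q(a)\le g^\star/(Kg(a))\le p(a)$, so (4) holds. The left side of (6) equals $\sum_t\mathbb E L_t/K$, and (2) proves the claim.

For (i) and (ii), let $\ell_t=\int\ell(\nu,q_t)\,\Pi_t(d\nu)$, so that $\ell_t\ge L_t$. Set $\alpha_t=0$ if $L_t=0$. Otherwise, (3) and $\delta_t\ge L_t$ give
$$\frac{q_t(a|x)}{p_t(a|x)}\le\frac K{L_t}\big(L_t+q_t(a|x)\hat g_t(x,a)\big).$$
With finite contexts, $\ell_t-L_t=\sum_{x,a}\rho(x)q_t(a|x)\hat g_t(x,a)$, so $q_t\hat g_t\le(\ell_t-L_t)/\rho_{\min}$. For a $B$-spread algorithm, $q_t\hat g_t\le q_tg_t\le B\ell_t$.

In both cases $q_t/p_t\le\kappa\ell_t/L_t$, with $\kappa=K/\rho_{\min}$ and $\kappa=K(1+B)$ respectively. Thus $\alpha_t=L_t/(\kappa\ell_t)$ satisfies (4) and does not depend on $x$. Now (6) reads $\sum_t\mathbb E L_t\le\kappa\,\mathrm{BR}_n(\mathfrak A)$. Combine this with (2), and for (i) take the infimum over $\mathfrak A$. ∎

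### A.2 Proof of Corollary 1

Let $\kappa=3K/\rho_{\min}$. By Pinsker's inequality, every algorithm satisfies
$$|R_n(\mu)-R_n(\nu)|\le2n(1+\sqrt n)\|\mu-\nu\|_\infty.$$
It therefore suffices to prove the claim, with $\varepsilon/2$, on a sufficiently fine finite net $\mu_1,\dots,\mu_m$. We include in the net two rewards with no common optimal policy.

We use the fixed-point argument for excess demand from equilibrium theory. For $0<\tau<1/m$, let $S_\tau$ be the set of priors $w$ on the net with all $w_i\ge\tau$. Define
$$z_i(w)=R_n^{\mathrm{HARBOR}(w)}(\mu_i)-\kappa R_n^{\mathfrak A}(\mu_i).$$
Theorem 1 gives $\langle w,z(w)\rangle\le0$.

For $w\in S_\tau$, every posterior has full support on the net, so $L_t>0$. The action probabilities are then continuous in $w$ for every history, and $z$ is continuous by dominated convergence. By Brouwer's theorem, the map $w\mapsto\mathrm{Proj}_{S_\tau}(w+z(w))$ has a fixed point $w^\star$. It satisfies
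$$\langle w,z(w^\star)\rangle\le\langle w^\star,z(w^\star)\rangle\le0\qquad\text{for all }w\in S_\tau .$$
Take $w=\tau\mathbf 1+(1-m\tau)e_i$ and use $z_j\ge-2\kappa n$. This gives $(1-m\tau)z_i(w^\star)\le2\kappa nm\tau$ for every $i$. A small enough $\tau$ completes the proof. ∎

### A.3 Proof of Proposition 2

Let $\sigma$ be a uniform random sign. In every context, actions 1 and 2 have means $\frac12+\sigma\varepsilon$ and $\frac12-\sigma\varepsilon$, with Gaussian noise. The other $m=N(K-2)$ context-action pairs, which we call extra pairs, have mean zero.

In the *null model*, all extra pairs return exactly zero. In *model $z$*, the extra pair $z$ instead returns a uniform element of $\{-1,1\}$ if $\sigma=1$, and of $\{-2,2\}$ otherwise. Let $n=\lceil m/(4\varepsilon)\rceil$, with $\varepsilon$ small.

In model $z$, one can play action 1 until $z$ is available, play $z$ once, and then act optimally. This costs at most $2\varepsilon N+\frac12+\varepsilon\le1$.

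Now run a gap-based rule in the null model. The divergence between the laws of its history under the two signs is at most $2n\varepsilon^2$. For small $\varepsilon$, their total variation distance is thus at most $1/2$. So, with probability at least $1/4$, the optimal action is played at most $n/2$ times, and the regret is at least $n\varepsilon\ge m/4$.

Let $T$ be the round in which the number of distinct extra pairs played reaches $\lceil m/2\rceil$, or $n$ if this does not happen. Each extra pair costs at least $1/2$. The regret up to $T$ is therefore at least the minimum of $m/4$ and the regret up to $n$. Its expectation is at least $m/16$.

Until $z$ is played, the observations and the functions $g_t$ in model $z$ are those of the null model. For an independent uniform $z$, the actions in the two models thus agree through round $T$ with conditional probability at least $1/2$. Some $z$ therefore gives Bayes regret at least $m/32$. ∎

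## B The Optimal Bayes Regret

For an observation at $(x,a)$ with noise $\eta$, the log-likelihood ratio of $\nu$ against the true reward $\mu$ is
$$\psi(\nu)=(\nu-\mu)(x,a)\,\eta-\tfrac12(\nu-\mu)^2(x,a).$$
It satisfies
$$|\psi(\nu)|\le2|\eta|+2,\qquad|\psi(\nu)-\psi(\nu')|\le(|\eta|+2)\|\nu-\nu'\|_\infty.\tag{7}$$
The next two lemmas require only Assumption 1.

### B.1 Lower Bound

**Lemma 1.** *For any algorithm, one can define $D_n$ jointly with nonnegative nondecreasing processes $Z_n,H_n$ and a variable $Y\ge0$ such that*
$$D_n\le2e^{2Z_n}H_n+2Z_n+Y\qquad\text{for all }n.$$
*Moreover, $\mathbb E[Z_n|\mu]\le4R_n(\mu)/\Delta(\mu)$, $\;\mathbb EY\le4$, and $\mathbb E[H_n\mathbf 1\{\mu\in\mathcal F_\Delta\}]\le|\mathcal P_\Delta|\,\mathrm{BR}_n$ for every $\Delta>0$.*

*Proof.* Generate independent noise $\eta_t(a)$ for every round and action. For a fixed policy $\pi$, compute $\Pi_t^\pi$ from the rewards of the actions $\pi(x_k)$, $k<t$. Let $\widetilde\Pi_t^\pi$ be the posterior given both these rewards and the learner's history. Given this information, $(x_t,a_t)$ is independent of $\mu$. Therefore
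$$H_n^\pi=\sum_{t\le n}\int\Delta_\nu(x_t,a_t)\,\widetilde\Pi_t^\pi(d\nu)$$
has expectation $\mathrm{BR}_n$. Set $H_n=H_n^{\pi_\mu}$. Summing over $\pi\in\mathcal P_\Delta$ gives the bound on $H_n$.

Now let $\pi=\pi_\mu$ and
$$Z_n=\sum_{t\le n}\mathbf 1\{a_t\ne\pi(x_t)\}\,(2|\eta_t(a_t)|+2).$$
Each suboptimal round costs at least $\Delta(\mu)$ and adds at most $4$ to $Z_n$ in expectation. This gives the bound on $Z_n$.

The two posteriors differ only by the learner's observations in suboptimal rounds. By (7), $\Pi_t^\pi\le e^{2Z_n}\widetilde\Pi_t^\pi$ for $t\le n$. Separating the rounds with $a_t=\pi(x_t)$ from the others, we get
$$A_n:=\sum_{t\le n}\int\Delta_\nu(x_t,\pi(x_t))\,\Pi_t^\pi(d\nu)\le e^{2Z_n}H_n+Z_n.$$

The increments of $A_n$ lie in $[0,2]$. Given $\mu$ and the past, their means are the increments of $D_n$. By convexity, any $X\in[0,2]$ satisfies $\mathbb Ee^{-X/2}\le1-\frac{1-e^{-1}}2\mathbb EX\le e^{-\mathbb EX/4}$. So $\exp((D_n-2A_n)/4)$ is a supermartingale. By Ville's inequality, $Y=\sup_{n\ge0}(D_n-2A_n)$ satisfies $\mathbb P(Y>y)\le e^{-y/4}$. ∎

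### B.2 Upper Bound

We analyze an auxiliary algorithm, BUDGET, and then transfer its guarantee to HARBOR.

BUDGET runs in phases $s=0,1,\dots$, and phase $s$ has budget $(s+1)^{-2}$. Before seeing $x_t$, it finds a deterministic policy with the smallest posterior loss $u_t$. If $\mathcal F=\mathcal F_\Delta$ for some $\Delta>0$, it minimizes over $\mathcal P_\Delta$ only. If $u_t$ is at most the remaining budget, it *exploits*: it plays this policy and deducts $u_t$. Otherwise it *explores*: it plays a uniformly random action and ends the phase.

**Lemma 2.** *For each $\Delta>0$, there are a constant $C=C(\mathcal F,\rho,\Delta)$ and a function $v\ge0$ with $\int_{\mathcal F_\Delta}v\,d\Pi\le C$ such that, for almost every $\mu\in\mathcal F_\Delta$ and all $n$,*
$$R_n^{\mathrm{BUDGET}}(\mu)\le C\,\mathbb E[\ln(1+D_n)\mid\mu]+v(\mu).$$

*Proof.* The type of each round is decided before its context is drawn. We may therefore use two independent streams of randomness, one for exploitation rounds and one for exploration rounds. The first contains a context and noise for every action at each index. We define $\Pi_k^\pi$ and $D_n$ on the first stream. Let $\mu\in\mathcal F_\Delta$ and $\pi=\pi_\mu$.

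*Exploration rounds.* Let $\gamma\in(0,1]$ be a lower bound on $\frac12\mathbb E_{x\sim\rho,\,a\sim\mathrm{unif}}(\nu-\nu')^2(x,a)$ over all $\nu,\nu'\in\mathcal F$ with $\|\nu-\nu'\|_\infty\ge\Delta/4$. It exists by Assumption 1. Partition $\mathcal F$ into $m$ Borel cells $Q$ of diameter at most $r=\min\{\Delta/4,\gamma/24\}$, with representatives $\nu_Q$. Let $Q(\mu)$ be the cell of $\mu$.

Let $\Psi_s(\nu)$ and $G_s$ be the sums of $\psi(\nu)$ and of $|\eta|+2$ over the first $s$ exploration samples. If $\|\nu_Q-\mu\|_\infty\ge\Delta/4$, then given $\mu$ the process
$$\Psi_s(\nu_Q)+2rG_s+\gamma s/2$$
is a random walk with drift at most $-\gamma+6r+\gamma/2\le-\gamma/4$. Its centered increments are sub-Gaussian with an absolute constant. By Ville's inequality, its supremum exceeds $y$ with probability at most $e^{-b\gamma y}$, for an absolute constant $b>0$. Let $\xi_1\ge0$ be the largest of these suprema. Then $\mathbb E[\xi_1|\mu]\le(1+\ln m)/(b\gamma)$.

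If $\ell(\nu,\pi)>0$, then $\|\nu-\mu\|_\infty\ge\Delta/2$, so the representative of its cell is at distance at least $\Delta/4$ from $\mu$. By (7) and $\Psi_s(\mu)=0$, for all $s$,
$$\sup_{\nu:\,\ell(\nu,\pi)>0}\Psi_s(\nu)-\inf_{\nu\in Q(\mu)}\Psi_s(\nu)\le\xi_1-\gamma s/2.\tag{8}$$

*Exploitation rounds.* Let $W$ be the total number of exploitation rounds with $a_t\ne\pi(x_t)$. The Bayes regret of all exploitation rounds equals the expected total deduction. Hence $\mathbb E[\Delta(\mu)W]\le\sum_s(s+1)^{-2}\le2$.

Let $\xi_2$ be the sum of $4+2|\eta(a_t)|+2|\eta(\pi(x_t))|$ over these $W$ rounds, so that $\mathbb E[\xi_2|\mu]\le8\,\mathbb E[W|\mu]$. By (7), on any initial segment of the first stream, the learner's log-likelihood ratio differs from that obtained by playing $\pi$ by at most $\xi_2$.

*Posterior mass near the truth.* Let $\xi_3=\sup_k\big(-\ln\Pi_k^\pi(Q(\mu))\big)$. Fix a policy $\pi'$ and a cell $Q$, and let $T$ be the first $k$ with $\Pi_k^{\pi'}(Q)<e^{-y}$. Then
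$$\mathbb P(\mu\in Q,\ T<\infty)=\mathbb E\big[\mathbf 1\{T<\infty\}\,\Pi_T^{\pi'}(Q)\big]\le e^{-y}.$$
A union bound gives $\mathbb P(\mu\in\mathcal F_\Delta,\ \xi_3>y)\le m|\mathcal P_\Delta|e^{-y}$.

Thus $\xi=\xi_1+2\xi_2+\xi_3$ has $\mathbb E[\xi\mathbf 1\{\mu\in\mathcal F_\Delta\}]$ bounded in terms of $(\mathcal F,\rho,\Delta)$.

*Counting phases.* Consider a round $t$ of phase $s$ that is preceded by $k-1$ exploitation rounds. In Bayes' formula, restrict the denominator to $Q(\mu)$ and apply (8). This gives
$$u_t\le\int\ell(\nu,\pi)\,\Pi_t(d\nu)\le e^{\xi-\gamma s/2}\int\ell(\nu,\pi)\,\Pi_k^\pi(d\nu).$$
Suppose phase $s$ ends by round $n$. Its rounds, including the last one, have distinct indices $k\le n$, and their values $u_t$ sum to more than $(s+1)^{-2}$. Hence $(s+1)^{-2}<e^{\xi-\gamma s/2}D_n$.

Since $2\ln(s+1)\le\gamma s/4+2\ln(8/\gamma)$, the number $s_n$ of exploration rounds up to time $n$ satisfies
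$$s_n\le1+\frac4\gamma\Big(\xi+2\ln\frac8\gamma+\ln(1+D_n)\Big).$$
The regret is at most $2s_n+2W$. Take expectations given $\mu$. ∎

### B.3 Proof of Theorem 2

Lemma 1 gives $1+D_n\le(1+Y)(1+2Z_n)(1+2H_n)e^{2Z_n}$. Take logarithms and use Jensen's inequality for $H_n$. Since $\Delta\le2$, every algorithm satisfies
$$\mathbb E\ln(1+D_n)\le4+\frac{16}{\Delta}\mathrm{BR}_n+\ln\big(1+2|\mathcal P_\Delta|\mathrm{BR}_n\big)\le4+\ln|\mathcal P_\Delta|+\frac{20}\Delta\mathrm{BR}_n .$$
This is the lower bound.

For the upper bound, let $\rho_0$ be the smallest nonzero value of $\rho(\pi\ne\pi')$ over $\pi,\pi'\in\mathcal P_\Delta$, or $1$ if there is none. For $\pi\in\mathcal P_\Delta$ and $\nu\in\mathcal F$, either $\pi=\pi_\nu$ almost everywhere or $\ell(\nu,\pi)\ge\Delta\rho_0$. The uniform policy has loss at least $\Delta(K-1)/K$ and gives each action probability $1/K$. So BUDGET is $B$-spread with $B=2/(\Delta\rho_0)$. Integrate Lemma 2 and apply Theorem 1(ii).

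The last statement of the theorem follows by monotone convergence. ∎

## C Constant Regret at Almost Every Instance

For $A\subseteq\mathcal F$, we write $A^\pi=\{\mu^\pi:\mu\in A\}$.

**Lemma 3.** *Fix a policy $\pi$ and disjoint Borel sets $A,A'$. Let $e_t=\mathbb E[\mathbf 1\{\mu\in A\}\,\Pi_t^\pi(A')]$.*

*(a) We have $e_t\le\min\{\Pi(A),\Pi(A')\}$. For any event $E$ determined by $t-1$ rounds of $\pi$,*
$$e_t\le\mathbb P(\mu\in A,\ E^c)+\mathbb P(\mu\in A',\ E).$$

*(b) If $A,A'$ are compact and $A^\pi\cap A'^\pi=\emptyset$, then $e_t$ is bounded by a summable sequence that does not depend on the prior.*

*Proof.* Conditioning on the data gives $e_t=\mathbb E[\Pi_t^\pi(A)\Pi_t^\pi(A')]$. The product is at most either factor. Using the first factor on $E^c$ and the second on $E$ completes (a).

For (b), each pair $(\mu,\nu)\in A\times A'$ is separated by the bounded function $h=\mu^\pi-\nu^\pi$. By compactness, there are $\varepsilon>0$ and finitely many bounded functions $h_j$ with $\max_j\langle h_j,\mu^\pi-\nu^\pi\rangle_{L^2(\rho)}\ge3\varepsilon$ on $A\times A'$.

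Let $E$ be the event that, for some $\mu'\in A$, the empirical mean of $h_j(x)y$ is within $\varepsilon$ of $\langle h_j,\mu'^\pi\rangle$ for all $j$. The variables $h_j(x)y$ are uniformly sub-Gaussian. So both error probabilities in (a) decay exponentially in $t$, uniformly over the true reward. ∎

**Proof of Theorem 3(i).** Fix Borel versions of the functions $f_\pi$. By (1), the set
$$\mathcal N=\bigcup_\pi\{\nu:f_\pi(\nu^\pi)=0,\ \ell(\nu,\pi)>0\}$$
is null. Apply inner regularity separately to $\mathcal G$ and to its complement. We obtain increasing compact sets $A_m\subseteq\mathcal F_{\Delta_m}\setminus\mathcal N$, with $\Delta_m>0$, such that $A_m\cap\mathcal G$ is compact, $\Pi(A_1)>0$, and $\Pi(\bigcup_m A_m)=1$. Set $A_0=\emptyset$.

For $\pi\in\mathcal P_{\Delta_m}$, define
$$A_{m,\pi}^+=\{\mu\in A_m\cap\mathcal G:\pi_\mu=\pi\},\qquad A_{m,\pi}^-=\{\nu\in A_m:\ell(\nu,\pi)>0\}.$$
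Both sets are compact, because the optimal policy is locally constant on $\mathcal F_{\Delta_m}$. Their on-policy images are disjoint, since $f_\pi$ vanishes on the first and not on the second. Let $(\bar e_{m,t})_t$ be a summable bound from Lemma 3(b), valid for all $\pi\in\mathcal P_{\Delta_m}$.

Let $\varepsilon_1=1$. For $m\ge2$, choose $\varepsilon_m>0$ so small that $|\mathcal P_{\Delta_m}|\sum_t\min\{\varepsilon_m,\bar e_{m,t}\}\le2^{-m}$. Reweighting the sets $A_m\setminus A_{m-1}$ gives a prior $\Pi'$, equivalent to $\Pi$, with $\Pi'(A_m\setminus A_{m-1})\le\varepsilon_m$.

We now compute the doubt under $\Pi'$. Classify each pair $(\mu,\nu)$ in Definition 1 by the first $m$ for which both lie in $A_m$. One of the two then lies in $A_m\setminus A_{m-1}$. Since $\ell\le2$, Lemma 3 gives
$$\mathbb E\big[\mathbf 1\{\mu\in\mathcal G\}D_\infty\big]\le4\sum_m|\mathcal P_{\Delta_m}|\sum_t\min\{\varepsilon_m,\bar e_{m,t}\}<\infty .$$

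Run BUDGET with prior $\Pi'$, and apply Lemma 2 for each $\Delta_m$. The display gives bounded regret at almost every $\mu\in\mathcal G$. The bound $D_n\le2n$ gives logarithmic regret at almost every $\mu$. ∎

**Proof of Theorem 3(ii).** Replace $\Pi$ by the equivalent prior with density proportional to $\big(1+\sup_nR_n(\mu)/n^\beta\big)^{-1}$. This leaves $\mathcal G$ unchanged up to a null set and ensures $\mathrm{BR}_n=O(n^\beta)$.

The infinite sequence of observations under $\pi$ depends on $\mu$ only through $\mu^\pi$. It also determines $\mu^\pi$, by the law of large numbers. Martingale convergence therefore gives $\int\ell(\nu,\pi)\Pi_t^\pi(d\nu)\to f_\pi(\mu^\pi)$ almost surely. So $D_n/n$ has a positive limit almost surely on $\{\mu\notin\mathcal G\}$.

Fix $\beta'\in(\beta,1)$ and apply Lemma 1. On each $\mathcal F_\Delta$, Markov's inequality and the Borel–Cantelli lemma along $n=2^k$, together with monotonicity, give $H_n=O(n^{\beta'})$ almost surely. The inequality of Lemma 1 then forces $\liminf_nZ_n/\ln n\ge(1-\beta')/2$ outside $\mathcal G$. Let $\beta'\downarrow\beta$, and apply Fatou's lemma given $\mu$ to $R_n(\mu)\ge\frac14\Delta(\mu)\mathbb E[Z_n|\mu]$. ∎

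## D Sets of Linear Representations

We fix a policy $\pi$ and write $U_j$ for $U_j^\pi$. Under $\Pi_j$, the law of $\nu^\pi$ has a density on $U_j$. So for $\Pi_i$-almost every $\mu$ and all $k$,
$$\mu^\pi\in U_k\ \Longrightarrow\ U_i\subseteq U_k.\tag{9}$$

### D.1 Proof of Corollary 2

Suppose $d_i^\pi=d_i$ and $U_j\ne U_i$ for all $j\ne i$. Let $E$ be the set of $\mu^\pi$ over all $\mu\in\mathcal V_i$ that satisfy $\pi_\mu=\pi$ and (9). We check (1) for each component $\Pi_k$.

- If $k=i$, the map $\nu\mapsto\nu^\pi$ is injective on $\mathcal V_i$. So $\nu^\pi\in E$ implies $\ell(\nu,\pi)=0$.
- If $U_i\not\subseteq U_k$, then $E\cap U_k=\emptyset$.
- If $U_i\subsetneq U_k$, then $\Pi_k(\nu^\pi\in U_i)=0$.

Thus almost all the instances in question belong to $\mathcal G$. There are countably many policies to consider, so Theorem 3(i) applies. ∎

### D.2 Proof of Theorem 4

The density of $\nu^\pi$ on $U_j$ is now bounded. Norms below are Euclidean, and $C$ denotes constants that do not depend on $t$ or $n$. Let $N_t(x)$ and $m_t(x)$ be the number of visits and the mean observed reward at $x$ after $t-1$ rounds of $\pi$, with $m_t(x)=0$ if $N_t(x)=0$. The likelihood is proportional to
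$$\mathcal L_t(\nu)=\exp\Big(-\tfrac12\sum_xN_t(x)\big(\nu^\pi(x)-m_t(x)\big)^2\Big).$$
By Theorem 2, the claims on the Bayes regret reduce to estimating $\mathbb E\ln(1+D_n)$.

**Step 1: confusing alternatives can be taken in the interior.** For $\pi'\ne\pi$, let $\Gamma$ be the set of $\theta\in\Theta_j$ with optimal policy $\pi'$. It is defined by $\|\theta\|\le S_j$ and finitely many inequalities $\langle b,\theta\rangle\ge\Delta$. Let $\Gamma^\circ$ be the open set on which all these inequalities are strict. Let $T\theta=\langle\phi_j,\theta\rangle^\pi$.

For $u\ne0$, the set $\{s>0:su\in T\Gamma\}$ is an interval. Let $s$ be an interior point, and write $s=(s_1+s_2)/2$ with $s_1<s_2$ in the interval. Choose preimages $\theta_1,\theta_2\in\Gamma$ of $s_1u$ and $s_2u$. They are distinct, so their midpoint $\theta$ has $\|\theta\|<S_j$. Hence $(1+\varepsilon)\theta\in\Gamma^\circ$ for small $\varepsilon>0$. A suitable convex combination of this point and $\theta_1$ lies in $\Gamma^\circ$ and is mapped to $su$.

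So $T\Gamma\setminus T\Gamma^\circ$ meets each open ray in at most two points, and it is null in every nonzero subspace. Since $\mu^{\pi_\mu}\ne0$ almost surely, almost every $\mu$ with a confusing alternative in $\mathcal F^j$ has one whose parameter lies in some $\Gamma^\circ$.

**Step 2: lower bounds.** Let $(i,j,\pi)$ be a confusing triple attaining $c\le2$. Consider $\mu\in\mathcal F^i$ with $\pi_\mu=\pi$ that satisfies (9) and has an interior confusing alternative in $\mathcal F^j$. By Step 1, such $\mu$ have positive probability. For a constant $C_0$ and all large $t$, the event
$$E_t=\Big\{\min_xN_t(x)\ge\rho_{\min}t/2,\quad\|m_t-\mu^\pi\|\le C_0/\sqrt t\Big\}$$
has conditional probability at least $1/2$.

On $E_t$, we first bound the normalizing constant of the posterior. If $U_i\subseteq U_k$, a Gaussian integral over $U_k$ gives $\int\mathcal L_t\,d\Pi_k\le Ct^{-d_k^\pi/2}\le Ct^{-d_i^\pi/2}$. For every other $k$, (9) puts $\mu^\pi$ at a positive distance from $U_k$, so the integral is exponentially small in $t$.

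Next, a ball of parameters around the confusing alternative lies in $\Gamma^\circ$. Therefore, the rewards $\nu$ with $\ell(\nu,\pi)\ge\Delta\rho_{\min}$ and $\|\nu^\pi-\mu^\pi\|\le1/\sqrt t$ have prior mass at least a constant times $t^{-d_j^\pi/2}$. On $E_t$, they satisfy $\mathcal L_t(\nu)\ge e^{-(C_0+1)^2/2}$.

It follows that the $t$-th term of $D_n$ is at least $b(\mu)t^{-c/2}\mathbf 1_{E_t}$ for all $t\ge t_0(\mu)$, with $b(\mu)>0$. By concavity, $\ln(1+y)\ge(y/y_0)\ln(1+y_0)$ on $[0,y_0]$. Hence
$$\mathbb E[\ln(1+D_n)\mid\mu]\ge\frac12\ln\Big(1+b(\mu)\sum_{t=t_0(\mu)}^nt^{-c/2}\Big).$$
Fatou's lemma gives $\Omega(\ln n)$ for $c\le1$ and $\Omega(\ln\ln n)$ for $c=2$.

**Step 3: upper bounds.** For $c\le1$, use $D_n\le2n$. Now suppose $c\ge2$ and put $\bar c=\min\{c,3\}$. Treat the index $J$ of the drawn representation as part of the unknown parameter. Lemma 3(a) holds unchanged. For a triple $(i,j,\pi)$, let
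$$A=\{J=i,\ \pi_\mu=\pi\},\qquad A'=\{J=j,\ \ell(\mu,\pi)>0\},\qquad X_n=\sum_{t\le n}\Pi_t^\pi(A').$$
There are finitely many triples, $\ell\le2$, and $y\mapsto\ln(1+y)$ is subadditive. So it suffices to bound $\mathbb E[\mathbf 1_A\ln(1+X_n)]$ for each triple with $A'\neq\emptyset$.

Choose $\varepsilon_t=C\sqrt{\ln(t+1)/t}$ such that $\mathbb P(\|m_t-\mu^\pi\|>\varepsilon_t\mid\mu)\le Ct^{-2}$ for all $\mu$. For $\widetilde A\subseteq A$, apply Lemma 3(a) with $E=\{\mathrm{dist}(m_t,\widetilde A^\pi)\le\varepsilon_t\}$. This gives
$$\mathbb E\big[\mathbf 1_{\widetilde A}\,\Pi_t^\pi(A')\big]\le Ct^{-2}+\mathbb P\big(A',\ \mathrm{dist}(\mu^\pi,\widetilde A^\pi)\le2\varepsilon_t\big).\tag{10}$$

*Case 1: the triple is confusing.* Then $A^\pi\subseteq U_i$, which has codimension at least $\bar c$ in $U_j$. With $\widetilde A=A$, the last term of (10) is at most $C\varepsilon_t^{\bar c}$. So $\mathbb E[\mathbf 1_AX_n]$ is $O(\ln^2n)$ if $c=2$, and $O(1)$ if $c\ge3$. Jensen's inequality gives $O(\ln\ln n)$ and $O(1)$ respectively.

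*Case 2: the triple is not confusing.* Consider $h=\mathrm{dist}(\mu^\pi,A'^\pi)$ as a function of the parameter $\theta$ of $\mu$. It is continuous and semialgebraic on the compact semialgebraic set of parameters of $A$. Since $A'^\pi$ is compact, $h$ vanishes only where $\mu$ has a confusing alternative in $\mathcal F^j$. Its zero set $\mathcal Z$ is therefore null, and so has dimension less than $d_i$.

We use two standard facts. By the Łojasiewicz inequality, $\mathrm{dist}(\theta,\mathcal Z)\le Ch(\theta)^a$ for some $a>0$ (Bochnak et al., 1998, Sec. 2.6). The $\varepsilon$-neighborhood of a bounded semialgebraic set of positive codimension has volume $O(\varepsilon)$ (Yomdin and Comte, 2004). Together they give $\mathbb P(A,\ h\le\varepsilon)\le C\varepsilon^a$. If $\mathcal Z$ is empty, then $h$ is bounded below and the same bound holds.

Let $A_0=A\cap\{h>1\}$, and let $A_k=A\cap\{2^{-k}<h\le2^{1-k}\}$ for $k\ge1$. Then $p_k=\mathbb P(A_k)\le C2^{-ak}$. With $\widetilde A=A_k$, the last term of (10) vanishes for $t\ge C8^k$. Hence $\mathbb E[\mathbf 1_{A_k}X_\infty]\le C8^k$. By Jensen's inequality, and since $p\mapsto p\ln(1+y/p)$ is increasing,
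$$\mathbb E[\mathbf 1_A\ln(1+X_\infty)]\le\sum_kp_k\ln\Big(1+\frac{C8^k}{p_k}\Big)\le C\sum_k(k+1)2^{-ak}<\infty .$$

**Step 4: almost every instance.** Suppose $c\ge1$, and fix $i$ and $\pi$. Let $E$ be the set of $\mu^\pi$ over all $\mu\in\mathcal F^i$ that have $\pi_\mu=\pi$, satisfy (9), and have no confusing alternative in any $\mathcal F^j$ with $U_j=U_i$. Since $c\ge1$, the last two conditions exclude only a $\Pi_i$-null set. Components with $U_j=U_i$ satisfy (1) by construction, and the others do so as in App. D.1. Thus $\Pi(\mathcal G)=1$, and Theorem 3(i) gives constant regret almost everywhere.

Suppose instead that $c=0$, attained by $(i,j,\pi)$, so that $U_i=U_j$. By Step 1, there is a set $\Gamma^\circ$ such that $\pi_\mu=\pi$ and $\mu^\pi\in T\Gamma^\circ$ with positive $\Pi_i$-probability. The law of $\nu^\pi$ under $\Pi_j$, restricted to $\{\ell(\nu,\pi)>0\}$, has positive density on $T\Gamma^\circ$. Any $E$ satisfying (1) therefore meets $T\Gamma^\circ$ in a Lebesgue-null set. Hence $\Pi(\mathcal G)<1$, and Theorem 3(ii) with $\beta=0$ rules out constant regret at almost every instance. ∎
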